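# Studniarski derivatives versus derivatives with lower-order directions: a sharp threshold in smooth vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Higher-order necessary conditions in vector optimization use either contingent derivatives, which depend on lower-order directions, or Studniarski derivatives, which do not. We determine when the first kind can replace the second for smooth single-valued maps from $\mathbb R^n$ to $\mathbb R^p$, ordered componentwise. The Studniarski condition of order $m$ follows from a contingent condition of order independent of $n$ if and only if $m\le2$ or $m+p\le6$. In this range order 36 suffices, and strict efficient solutions of order $m$ are characterized by polynomial curves of degree at most 36. Outside it, for fixed $p$ and $m$, the required order grows polynomially in $n$ if $m=3$, at least like $2^{\sqrt n}$ if $m=4$, and exponentially if $m\ge5$. Moreover, outside this range no necessary condition tested on subspaces of bounded dimension implies the Studniarski condition.

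**Keywords** Studniarski derivative · Higher-order contingent derivative · Optimality condition · Weak efficient solution · Strict efficient solution · Descent curve

**Mathematics Subject Classification** 90C29 · 90C46 · 49J53 · 14P10

## 1 Introduction

Two kinds of higher-order derivatives are in common use in vector and set-valued optimization. Let $F:\mathbb R^n\to2^{\mathbb R^p}$ with $0\in F(0)$. The $k$th-order contingent derivative $D^kF(0,0,u_1,v_1,\dots,u_{k-1},v_{k-1})(u)$, see [4], consists of those $v$ for which there are $t_\nu\to0^+$ and $(a_\nu,b_\nu)\to(u,v)$ with
$$t_\nu v_1+\dots+t_\nu^{k-1}v_{k-1}+t_\nu^kb_\nu\in F(t_\nu u_1+\dots+t_\nu^{k-1}u_{k-1}+t_\nu^ka_\nu).$$
The Studniarski derivative, which originates in [18], needs no lower-order directions:
$$D^mF(0,0)(u):=\{v\mid\exists t_\nu\to0^+,\ \exists(a_\nu,b_\nu)\to(u,v),\ t_\nu^mb_\nu\in F(t_\nu a_\nu)\}.$$
Anh [3] took this independence as the motivation for a higher-order Studniarski epiderivative. It is natural to ask whether the independence only simplifies the notation or gives conditions that the classical derivatives cannot express.

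Let $f:\mathbb R^n\to\mathbb R^p$ be smooth, $f(0)=0$, and $C=\mathbb R^p_+$. If $0$ is a local weak efficient solution, the following conditions hold for all $m$ and $k$ (compare [3] and [16]):

- $(S_m)$ $\ D^m(f+C)(0,0)(u)\cap(-\operatorname{int}C)=\emptyset$ for all $u$;
- $(C_k)$ $\ D^k(f+C)(0,0,u_1,v_1,\dots,u_{k-1},v_{k-1})(u)\cap(-\operatorname{int}C)=\emptyset$ for all $u,u_j$ and all $v_j\in-C$.

Always $(S_k)$ implies $(C_k)$. Let $\kappa(n,p,m)$ be the least $k$ such that $(C_k)$ implies $(S_m)$ for every smooth $f:\mathbb R^n\to\mathbb R^p$. We prove that **$\kappa$ is bounded in $n$ if and only if $m\le2$ or $m+p\le6$**. More precisely, for $n\ge9$ and an absolute constant $c_0$:

| Range | Bounds |
|---|---|
| $m\le2$ or $m+p\le6$ | $\kappa\le36$ |
| $m=3$, $p\ge4$ | $2(n-3)\le\kappa\le(n+p)^{c_0p}$ |
| $m=4$, $p\ge3$ | $2^{\sqrt n-2}\le\kappa\le4^{c_0n}$ |
| $m\ge5$, $m+p\ge7$ | $2^{n-2}\le\kappa\le m^{c_0n}$ |

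The question goes back to Peano's example, which shows that minimality cannot be tested along lines; see [13]. At order two, parabolas suffice for any number of functions, by the theory of Ben-Tal [6]. For one function, the low-order tests obtained by eliminating nondegenerate variables are classical [9]. Third-order tests are studied in [2], and descent parabolas for cubic polynomials in [1]. Cartis, Gould and Toint [8] explain the difficulties of conditions along curves beyond order three. The need for singular curves is also familiar from D'Angelo's theory of finite type [10]. Whether a Taylor polynomial determines minimality, studied in [17], is a different question.

We claim no novelty for the positive cases $m\le2$ and $p=1$. To our knowledge, the positive results for two and three objectives and the location of the threshold are new. The upper bounds in the last three rows are short applications of [5] and [12]. Three of our examples use a chain of squares, as in Kollár's example [14], but here the order $m$ stays fixed while the chain grows.

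Section 2 translates both conditions into statements about descent. Section 3 constructs descent curves of bounded multiplicity, and Section 4 gives the counterexamples. Section 5 contains the resulting optimality conditions and some remarks.

## 2 Preliminaries

Smooth means $C^\infty$. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $c$ denotes positive constants. We write $A\lesssim B$ for $A\le O(B)$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Subsequences are taken without comment. The Taylor forms of $f$ of degrees one to four are $\ell,Q,T,U$.

**Definition 2.1** (i) A sequence $x_\nu\to0$, $x_\nu\ne0$, is a *descent sequence of order $m$* if $f(x_\nu)\le-c|x_\nu|^m\mathbf 1$. We put $t_\nu=|x_\nu|$ and $u=\lim x_\nu/t_\nu$.

(ii) A smooth curve $\gamma$ is a *descent curve of order $m$ and multiplicity $\mu\ge 1$* if $|\gamma(s)|\asymp s^\mu$ and $f(\gamma(s))\le-c|\gamma(s)|^m\mathbf 1$ for small $s>0$.

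(iii) The point $0$ is a *local weak efficient solution* if $f(x)<0$ has no solution near $0$. It is a *local strict efficient solution of order $m$* if $\max_if_i(x)\ge c|x|^m$ near $0$. This is the notion of [11] for single-valued maps.

The notions (i) and (ii) are invariant under smooth changes of coordinates and depend only on the Taylor polynomial of degree $m$.

**Lemma 2.1** (i) *$(S_m)$ fails if and only if there is a descent sequence of order $m$.*

(ii) *$(C_k)$ fails if and only if there is a polynomial curve $\gamma$ of degree at most $k$, with $\gamma(0)=0$, such that $f(\gamma(s))\le-cs^k\mathbf 1$ for small $s>0$.*

(iii) *If $\gamma$ is a descent curve of order $m$ and multiplicity $\mu$, so is its Taylor polynomial of degree $m\mu$. Hence $(C_{m\mu})$ fails.*

*Proof* Part (i) restates the definition. If $(C_k)$ fails, then $f(\gamma(t_\nu)+o(t_\nu^k))\le-ct_\nu^k\mathbf 1$ for $\gamma(s)=su_1+\dots+s^{k-1}u_{k-1}+s^ku$. Since $f$ is locally Lipschitz, the term $o(t_\nu^k)$ can be dropped. Taylor's formula then extends the inequality to all small $s>0$, with a smaller $c$. For the converse take all $v_j=0$. In (iii), truncation changes $f\circ\gamma$ by $O(s^{m\mu+1})$. □

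It follows that $(C_{k+1})$ implies $(C_k)$. Also, $\kappa$ is nondecreasing in $m$, in $n$ (add idle variables), and in $p$ (repeat a component).

**Example 2.1** Let $f(x,y)=(x^3-y^2,\ y^2-2x^3)$. The curve $(s^2,\sqrt{3/2}\,s^3)$ violates $(S_3)$. Along any polynomial curve with $f<0$ we have $y^2\asymp x^3$, so $f_1+f_2=-x^3$ vanishes to order at least six. Thus $(C_5)$ holds. Singular curves are therefore needed even below the threshold.

We use the following published results.

**(F1)** [19] If two quadratic forms are nowhere both negative, some convex combination of them is positive semidefinite.

**(F2)** [7, Theorem 4.5.1] An irreducible real polynomial that takes both signs generates the ideal of its real zero set, and this set has codimension one. Consequently, it occurs with even multiplicity in any nonzero nonnegative polynomial. Also, an indefinite quadratic form divides every polynomial that vanishes on its real zero set.

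**(F3)** [5] Let $S\subseteq\mathbb R^n$ be a semialgebraic set described by polynomials of degree at most $d$, where $d\ge2$, and let $0\in\operatorname{cl}S$. Then there is a semialgebraic path from $0$ into $S$ whose Zariski closure has degree $d^{O(n)}$.

**(F4)** [12] Suppose that $r$ equations of degree at most two in $n$ unknowns, with coefficients in an ordered field, have a solution in its real closure. Then they have such a solution in an extension of degree $(2n)^{O(r)}$.

**Lemma 2.2** *Let $c_1,c_2$ be linearly independent real cubic forms with $c_1c_2\le0$ everywhere. Then $c_1=hq_1$ and $c_2=-hq_2$, where $h$ is linear and $q_1,q_2$ are nonzero positive semidefinite quadratic forms.*

*Proof* By (F2), $c_1$ and $c_2$ have the same sign-changing irreducible factors of odd multiplicity. Let $h$ be their product. The quotients $c_j/h$ are semidefinite, so $h$ has degree one or three. Degree three would make $c_1,c_2$ dependent. The quotients have opposite signs because $c_1c_2\le0$. □

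## 3 Descent curves of bounded multiplicity

**Proposition 3.1** *Suppose that $f$ has a descent sequence of order $m$. Then it has a descent curve of order $m$ and multiplicity one in each of the following cases:*

(i) *$m\le2$;*

(ii) *$p=1$ and $m\le5$;*

(iii) *$p\ge2$, $m\le5$, and $\ell_1,\dots,\ell_p$ have rank $p-1$ and satisfy a linear relation with positive coefficients.*

*Proof* (i) For $m=1$ take $su$. For $m=2$ we have $\ell(u)\le0$. Put $v=(x_\nu-t_\nu u)/t_\nu^2$ for one large $\nu$. Then $\ell_i(v)+Q_i(u)<0$ whenever $\ell_i(u)=0$, so $su+s^2v$ works.

(ii) Let $m\ge3$. A line works unless $\ell=0$ and $Q\ge0$. In that case the splitting lemma gives coordinates in which $f=|y|^2+g(z)$ with $g=O(|z|^3)$, and $g$ has a descent sequence of order $m$. Denote the Taylor forms of $g$ by $g_j$.

If $g_3\ne0$, a line works. Otherwise $m\ge4$, and a line works if $g_4$ takes a negative value. In the remaining case $m=5$, and the limit direction $u$ satisfies $g_4(u)=0$ and $g_5(u)<0$. So a line works again.

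(iii) Choose coordinates $(y,z)$ with $f_i=y_i$ for $i<p$. Near $0$, the function $f_p$ decreases in each $y_i$. Hence $f_p(0,\cdot)$ has a descent sequence of order $m$. Take the curve $z(s)$ given by (ii) and put $y_i=-\varepsilon s^m$ with $\varepsilon$ small. □

The case of three objectives rests on the following property of three quadratic polynomials.

**Lemma 3.1** *Let $q=(q_1,q_2,q_3)$ consist of polynomials of degree at most two that are nowhere all negative. Suppose that $q(v_\nu)\le t_\nu w$, where $v_\nu\to0$, $t_\nu\to0^+$ and $w\in\mathbb R^3$. Then, for every $\varepsilon>0$, there are a smooth curve $v(s)$ with $v(0)=0$ and a smooth function $t(s)\asymp s^j$, $1\le j\le4$, such that*
$$q(v(s))\le t(s)(w+\varepsilon\mathbf 1)\quad\text{for small }s>0.$$

*Proof* *Step 1: the linear parts.* We have $q(0)\le0$. Components with $q_i(0)<0$ satisfy the conclusion automatically. Let $I$ index the others. In this proof we write $q_i=\ell_i+Q_i$ for $i\in I$, and
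$$\Lambda=\Big\{\lambda\in\mathbb R^I_+\ \Big|\ \sum\lambda_i\ell_i=0\Big\}.$$

If $\lambda\cdot w\ge0$ for all $\lambda\in\Lambda$, Farkas' lemma gives $b$ with $\ell_i(b)\le w_i$ for $i\in I$. Take $v=sb$ and $t=s$.

If $\lambda\cdot w<0$ for all $\lambda\in\Lambda\setminus\{0\}$, there is $b$ with $\ell_i(b)+w_i<0$ for $i\in I$. Then $q(v_\nu+t_\nu b)<0$ for large $\nu$, which is excluded.

In the remaining case $\dim\Lambda\ge2$, so the $\ell_i$ have rank at most $|I|-2$. Suppose that at most one $\ell_i$ is nonzero. Take $b=v_\nu/\sqrt{t_\nu}$ for one $\nu$. After a small perturbation and a change of sign, the nonzero $\ell_i$, if there is one, is negative at $b$. Then $v=sb$ and $t=s^2$ work.

We may thus assume that $|I|=3$ and, after reordering,
$$\ell_3=-l\ne0,\qquad\ell_i=a_il\quad(i=1,2),\qquad a_i\ge0,\quad a_1+a_2>0.$$
The functions $L_i=q_i+a_iq_3$, $i=1,2$, are quadratic forms, and $L_i(v_\nu)\le t_\nu\omega_i$ with $\omega_i=w_i+a_iw_3$. By the two cases already treated, we may assume that $\omega_1<0\le\omega_2$. Fix $d$ with $l(d)=1$, and put
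$$M=\{q_3=0\},\qquad\sigma=\frac{\omega_2+\varepsilon/2}{|\omega_1|},\qquad R=L_2+\sigma L_1.$$

*Step 2: reduction to $M$.* We claim that $q_3(v_\nu)=O(|L_1(v_\nu)|)$. Since $t_\nu\lesssim|L_1(v_\nu)|$, the alternative is $q_3(v_\nu)/|L_1(v_\nu)|\to-\infty$. If $a_1>0$, this contradicts $L_1-a_1q_3\le t_\nu w_1$. If $a_1=0$, then $a_2>0$, and all three components are negative at $v_\nu-Kt_\nu d$ for a large constant $K$. This proves the claim.

Move $v_\nu$ along $d$ to a point $\hat v_\nu\in M$. By the claim, $L_1$ and $L_2$ change by $o(|L_1(v_\nu)|)$. Hence $L_1(\hat v_\nu)<0$ and $R(\hat v_\nu)<0$.

It now suffices to find a smooth curve $v(s)$ in $M$, starting at $0$, along which
$$R<0\quad\text{and}\quad-L_1\asymp s^j,\quad j\le4.\tag{1}$$
Indeed, put $t(s)=L_1(v(s))/\omega_1$. Along $v(s)-t(s)w_3d$ we have $q_3=tw_3+o(t)$, $q_1=tw_1+o(t)$ and $q_2\le t(w_2+\varepsilon/2)+o(t)$.

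If $Q_3=0$, the line through one $\hat v_\nu$ satisfies (1). So let $Q_3\ne0$.

The forms $L_1,L_2$ are nowhere both negative. Otherwise they are negative at some $b$ with $l(b)Q_3(b)\ne0$. The function $r\mapsto q_3(rb)$ has a simple nonzero root, and near this root we find a point with $q<0$.

By (F1), and since $L_1$ takes negative values, $L_2+\sigma_0L_1\ge0$ for some $\sigma_0\ge0$. Thus $(\sigma-\sigma_0)L_1\le R$ everywhere. Evaluation at $\hat v_\nu$ gives $\sigma>\sigma_0$. Therefore (1) holds along any curve with $R\le-cs^4$.

*Step 3: one form on a quadric.* If $R(b)<0$ for some $b\in H:=\ker l$, take a curve in $M$ tangent to $b$.

Otherwise write $H=H_0\oplus H_1$, where $H_0$ is the kernel of the semidefinite form $R|_H$. For $\zeta=\zeta_0+\zeta_1\in H$,
$$R(d+\zeta)=R(\zeta_1)+b_1(\zeta_1)+b_0(\zeta_0)+R(d)$$
with linear $b_0,b_1$. The points of $M$ with $R<0$ are exactly
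$$\frac{d+\zeta}{Q_3(d+\zeta)},\qquad\zeta\in\Omega:=\{\zeta\in H\mid R(d+\zeta)<0\},\quad Q_3(d+\zeta)\ne0.\tag{2}$$
Since $\hat v_\nu\to0$, the ratio $|Q_3(d+\zeta)|/|d+\zeta|$ is unbounded on $\Omega$.

If $Q_3(e)\ne0$ for some $e\in H_0$, choose the sign of $e$ so that $b_0(e)\le0$. Substitute $\zeta=\zeta^*+e/s$ in (2), where $\zeta^*\in\Omega$ is fixed.

If $Q_3$ vanishes on $H_0$, then
$$Q_3(d+\zeta)=B(\zeta_0,\zeta_1)+O(1+|\zeta|+|\zeta_1|^2)$$
with $B$ bilinear. On $\Omega$ we have $|\zeta_1|^2\lesssim1+|b_0(\zeta_0)|$. Unboundedness of the ratio therefore forces $B\ne0$ and $b_0\ne0$. Choose $e_i\in H_i$ with $B(e_0,e_1)\ne0$ and $b_0(e_0)+R(e_1)<0$. Substitute $\zeta=e_0/s^2+e_1/s$ in (2).

In both cases (2) becomes a smooth curve through $0$ along which $R\le-cs^4$. □

**Proposition 3.2** *If $p\le3$ and $f$ has a descent sequence of order 3, then it has a descent curve of order 3 and multiplicity at most 4.*

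*Proof* We use induction on $p$. Suppose first that the nonzero $\ell_i$ have no common direction of negativity. By Gordan's theorem, either Proposition 3.1(iii) applies, or $p=3$ and two gradients are nonzero and opposite in direction.

In the latter case choose coordinates $(y,z)$, $y\in\mathbb R$, in which $f_1=y$ and $f_2$ is a positive smooth multiple of $\eta(z)-y$, where $\eta=O(|z|^2)$. Along the descent sequence,
$$\eta(z_\nu)+ct_\nu^3\le y_\nu\le-ct_\nu^3.$$
On the interval $[\eta(z),0]$, the function $f_3(\cdot,z)$ is affine up to $O(|z|^4)$. Hence one of the maps
$$z\mapsto(\eta(z),f_3(0,z)),\qquad z\mapsto(\eta(z),f_3(\eta(z),z))$$
has a descent sequence of order 3. By induction it has a descent curve $z(s)$ of multiplicity $\mu\le4$. Put $y=-\varepsilon s^{3\mu}$ in the first case and $y=\eta(z(s))+\varepsilon s^{3\mu}$ in the second, with $\varepsilon$ small.

Now suppose that $\ell_i(d)<0$ for all nonzero $\ell_i$. Put $(q_i,h_i,r_i)=(\ell_i,Q_i,1)$ if $\ell_i\ne0$, and $(q_i,h_i,r_i)=(Q_i,T_i,2)$ otherwise. Then
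$$f_i(tu')=t^{r_i}\big(q_i(u')+th_i(u')+O(t^2)\big)\tag{3}$$
for bounded $u'$. If $q<0$ somewhere, a line works.

Otherwise let $u_\nu=x_\nu/t_\nu+\delta t_\nu d$ with $\delta>0$ small. By (3), $q(u_\nu)\le t_\nu w$ for some $w<-h(u)$. Apply Lemma 3.1 to $q(u+\cdot)$, repeating a component if $p<3$, with $w+\varepsilon\mathbf 1<-h(u)$. By (3), the curve $t(s)(u+v(s))$ is as required. □

For order four we use weights. Split $\mathbb R^n$ into subspaces with weights $r\ge1$ that have a common denominator $b\le3$. Let $\delta_t$ multiply the subspace of weight $r$ by $t^r$. The *initial form* of a polynomial is its nonzero part of least weight.

Let $f=(f_1,f_2)$ be polynomial and let $L=f_2+af_1$, where either $a=0$ or $a$ is affine with $a(0)>0$. Let $\Phi$ be the initial form of $f_1$, assumed to have weight less than 4. Let $\Psi$ be the initial form of $L$. Call a point $\xi$ *admissible* if:

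- its component of weight one is nonzero;
- $\Phi$ takes negative values arbitrarily near $\xi$;
- in case $a\ne0$, $\Phi$ also takes positive values arbitrarily near $\xi$.

**Lemma 3.2** (i) *If $\Psi$ has weight at most 4 and is negative at an admissible point, then $f$ has a descent curve of order 4 and multiplicity at most 9.*

(ii) *Suppose that $L$ has no terms of weight less than 4, and that $\delta_{1/t_\nu}x_\nu\to\xi$ for a descent sequence of order 4. Then $\Psi$ has weight 4, $\Psi(\xi)<0$ and $\Phi(\xi)\le0$. If $a\ne0$, then $f_1(x_\nu)=O(t_\nu^4)$ and $\Phi(\xi)=0$.*

*Proof* (i) If $a=0$, take $\delta_t\xi'$ for a nearby point $\xi'$ with $\Phi(\xi')<0$.

Otherwise take a segment $\xi(s)$ near the admissible point on which $\Psi<0$ and $\Phi$ changes sign. Since $\deg\Phi\le3$, the polynomial $\Phi(\xi(s))$ has a zero of order one or three. Consider the equation
$$f_1(\delta_t\xi(s))=-\varepsilon t^4.$$
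After division by the lowest power of $t$, it is a polynomial equation in $(t^{1/b},s)$ that reduces to $\Phi(\xi(s))=0$ at $t=0$. By Weierstrass preparation and Puiseux's theorem, it has a real solution $s(t)$, tending to that zero, which is analytic in $t^{1/(bj)}$ for some $j\le3$. Along $\delta_t\xi(s(t))$ we have $f_2=L-af_1\le-ct^4$ if $\varepsilon$ is small.

(ii) Pass to the limit in $L(x_\nu)\le-ct_\nu^4$ and $f_1(x_\nu)<0$. If $a\ne0$, use $L<af_1<0$. □

**Proposition 3.3** *If $p=2$ and $f$ has a descent sequence of order 4, then it has a descent curve of order 4 and multiplicity at most 9.*

*Proof* Suppose that there is no such curve. In estimates along the descent sequence we often omit $\nu$.

*Step 1: nonzero gradients.* If both gradients are nonzero, either a line works or Proposition 3.1(iii) applies.

Suppose that exactly one is nonzero. We may assume that $f_1=\ell_1$ is linear and $\ell_2=0$. It suffices to find a curve of multiplicity one with $\ell_1\le0$ and $f_2\le-cs^4$, since we can then add $s^4d$ with $\ell_1(d)<0$. As no line works, $Q_2\ge0$, and $T_2\ge0$ on $K\cap\{\ell_1\le0\}$, where $K=\ker Q_2$.

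Choose a complement $Y$ of $K$ such that $\ell_1$ vanishes on $K$ or on $Y$, and write $x_\nu=z_\nu+y_\nu$. Then $T_2(z_\nu)\ge0$ and
$$Q_2(y)+T_2(z)\lesssim t^2|y|+t^4.$$
Hence $y=O(t^2)$ and $T_2(u)=0$. With $v=\lim y/t^2$, the curve $su+s^2v$ works.

From now on $\ell=0$, and $f$ is a polynomial of degree at most four. Since no line works, (F1) shows that the cone
$$\Lambda=\{\lambda\in\mathbb R^2_+\mid\lambda\cdot Q\ge0\}$$
contains nonzero vectors, which we call multipliers. After exchanging the objectives if necessary, a multiplier can be normalized to $(a,1)$. We then write $L=f_2+af_1$, denote its Taylor forms by $P,T_L,U_L$, and put $K=\ker P$ and $Y=K^\perp$.

*Step 2: indefinite $Q_1|_K$.* Suppose that $Q_1$ takes negative values on $K$ and, if $a>0$, also positive values. Give $K,Y$ the weights $1,2$. Then $\Phi=Q_1(z)$, $z\in K$. A point with $z\ne0$ is admissible if $Q_1(z)\le0$ in case $a=0$, and if $Q_1(z)=0$ in case $a>0$.

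By Lemma 3.2(i) and oddness, $T_L$ vanishes at all these $z$. If $a=0$, this gives $T_L|_K=0$. If $a>0$, (F2) gives $T_L|_K=hQ_1|_K$ with $h$ linear. In that case we extend $h$ to $\mathbb R^n$ and replace $a$ by $a-h$, which again gives $T_L|_K=0$.

Now $L(x_\nu)<0$ yields $y=O(t^2)$. By Lemma 3.2(ii) the limit point is admissible and $\Psi$ is negative there. This contradicts Lemma 3.2(i).

*Step 3: semidefinite $Q_1|_K$.* Since $Q_2=-aQ_1$ on $K$, Step 2 shows that every multiplier can be normalized so that $Q_1|_K\ge0$. Write $K=Z\oplus W$ orthogonally, where $Z$ is the kernel of $Q_1|_K$. Then $Z=\{x\mid Q(x)\le0\}$. Give $Z,W,Y$ the weights $1,\frac32,2$. The part of $f_1$ of weight 3 is
$$\Phi=Q_1(w)+B(z,y)+T_1(z),$$
where $B$ is bilinear, and there are no terms of lower weight. The only terms of $L$ of weight less than 4 are $T_L(z)$ and $\nabla T_L(z)w$.

If these two terms vanish identically, then $f_1<0$ and $L<0$ give
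$$|w|^2\lesssim t|y|+t^3,\qquad|y|^2\lesssim t|w|^2+t^2|y|+t^4.$$
Consequently,
$$y=O(t^2),\qquad w=O(t^{3/2}).\tag{4}$$

Suppose that $B\ne0$. The Hessian of $\Phi$ has a zero $yy$-block and a nonzero $zy$-block, so $\Phi$ has no local extremum. Thus every zero of $\Phi$ with $z\ne0$ is admissible. For all $z$ in a dense open set and all $w$, there is $y$ with $\Phi=0$. By Lemma 3.2(i) and oddness, first $T_L(z)$ and then $\nabla T_L(z)w$ vanish identically. So (4) holds, and Lemma 3.2 gives a contradiction.

Hence $B=0$. This means that $Z$ is the common kernel of $Q_1$ and $Q_2$.

*Step 4: the cubic terms on $Z$.* On $Z^\perp\setminus\{0\}$ we have $\max(Q_1,Q_2)>0$. Applying (F1) to $Q_i-\varepsilon|\cdot|^2$, we see that some $\lambda\cdot Q$, $\lambda\in\Lambda$, is positive definite on $Z^\perp$. So $\Lambda$ has two distinct edges, spanned by $\lambda^1$ and $\lambda^2$, and $(\lambda^1+\lambda^2)\cdot Q$ is positive definite on $Z^\perp$. Put $c_j=\lambda^j\cdot T|_Z$.

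Suppose that $c_1(z)<0$ and $c_2(z)<0$. Apply (F1) to the forms $(x,r)\mapsto Q_i(x)+r^2T_i(z)$. No convex combination of them is positive semidefinite, so there is $x$ with $Q(x)+T(z)<0$. Then $s^2z+s^3x$ is a descent curve, which is excluded. By oddness, $c_1c_2\le0$ on $Z$. Thus $c_1,c_2$ are linearly dependent or have the form given in Lemma 2.2.

*Step 5: a special case.* Let $z_\nu$ be the projection of $x_\nu$ onto $Z$. We show that no subsequence satisfies
$$x_\nu-z_\nu=O(t_\nu^2),\qquad T(z_\nu)=O(t_\nu^4).\tag{5}$$
Otherwise put $v=\lim(x_\nu-z_\nu)/t_\nu^2$, $\theta=\lim T(z_\nu)/t_\nu^4$ and $u_\nu=z_\nu/t_\nu$. Then $T(u)=0$ and
$$Q(v)+\nabla T(u)v+U(u)+\theta<0.\tag{6}$$
If $\theta=0$, the curve $su+s^2v$ works.

Let $\theta\ne0$. We claim that there are $u',d\in Z$ and $1\le j\le3$ such that
$$T(u'+sd)=s^j\theta'+o(s^j),\qquad\theta'\ne0,$$
with $u'$ arbitrarily close to $u$ and the direction of $\theta'$ arbitrarily close to that of $\theta$.

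If $c_1,c_2$ are dependent, let $u'$ be the first zero of $T$ on the segment from $u_\nu$ to $u$, and take $d=u_\nu-u'$.

Otherwise $T|_Z=h\,\mathbf q$, where $\mathbf q$ is the image of $(q_1,-q_2)$ under an invertible linear map. If $\mathbf q(u)\ne0$, then $h(u)=0$ and $\theta$ is parallel to $\mathbf q(u)$. Take $u'=u$ and $d$ with $h(d)\mathbf q(u)=\theta$. If $\mathbf q(u)=0$, then $u$ lies in the kernels of $q_1$ and $q_2$. Take $u'=u$ and $d=u_\nu-u$, so that $T(u+sd)=s^2h(u+sd)\mathbf q(u_\nu)$. For large $\nu$ and $0<s\le1$, $h(u+sd)$ has the sign of $h(u_\nu)$. This proves the claim.

By (6), the curve $t(u'+sd)+t^2v$ with $t=s^j|\theta'|/|\theta|$ works. So (5) is impossible.

*Step 6: $c_1,c_2$ dependent.* If both vanish, then $(\lambda^1+\lambda^2)\cdot f(x_\nu)<0$ gives (5).

Otherwise, since $c_1c_2\le0$, some multiplier has $T_L|_Z=0$, and then $T_1|_Z\ne0$. Use the weights of Step 3, so that $\Phi=Q_1(w)+T_1(z)$. For $z$ with $T_1(z)<0$, every $w\ne0$ has a positive multiple at which $\Phi=0$, and this gives an admissible point. By Lemma 3.2(i), $\nabla T_L(z)w$ vanishes identically. So (4) holds.

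By Lemma 3.2, the limit point $\xi$ is not admissible. Hence $\Phi(\xi)=0$, and either $\xi$ is a local minimum of $\Phi$, or $a>0$ and $\xi$ is a local maximum.

In the first case the $w$-component of $\xi$ is zero and $T_1\ge0$ near $u$ in $Z$. Then $f_1<0$ gives $|w|^2+T_1(z)\lesssim t^2|w|+t^4$ with $T_1(z)\ge0$. In the second case $W=\{0\}$ and $f_1(x_\nu)=O(t^4)$. In both cases (5) follows, a contradiction.

*Step 7: $c_1,c_2$ independent.* Write $c_1=hq_1$ and $c_2=-hq_2$. After exchanging the edges, we may assume that $h(z_\nu)\le0$. Order the objectives and scale the edges so that
$$\lambda^2=(a,1),\qquad\lambda^1=(1,0)+\beta\lambda^2,\qquad\beta\ge0.$$
Use the multiplier $\lambda^2$, so that $T_L|_Z=c_2$. The form $Q_1$ is positive definite on $W$. If $a>0$, then $W\ne\{0\}$, because $\lambda^2$ spans an edge of $\Lambda$.

Put $\rho^2=-c_1(z_\nu)$. From $(\lambda^1+\lambda^2)\cdot f<0$ we get
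$$|x-z|^2+c_2(z)\lesssim\rho^2+t^2|x-z|+t^4.$$
Since (5) fails, $\rho/t^2\to\infty$, and $|w|+|y|\lesssim\rho$. Now $L<0$ gives $c_2(z)\lesssim t^2\rho=o(\rho^2)$. Thus $q_2(z_\nu)=o(q_1(z_\nu))$. It follows that $u\in Z_0:=\ker q_2$ and that $q_1$ does not vanish identically on $Z_0$.

Write $z=z^0+z'$ with $z^0\in Z_0$ and $z'\perp Z_0$. Choose the weights of $(z^0,z',w,y)$, and a linear form $\hat h$, as follows:

- (I) if $h|_{Z_0}\ne0$, take the weights $(1,\frac32,\frac32,2)$ and $\hat h=h(z^0)$;
- (II) if $h|_{Z_0}=0$, take the weights $(1,\frac43,\frac53,2)$ and $\hat h=h(z')$.

In both cases $\Phi=Q_1(w)+\hat h\,q_1(z^0)$, and the only term of $L$ of weight less than 4 is $\nabla T_L(z^0)w$. Whenever $\hat h\,q_1(z^0)<0$, every $w\ne0$ has a positive multiple that gives an admissible point. By Lemma 3.2(i), this term vanishes identically.

Hence $\nabla T_L(z)w=E(z',z,w)$ for a trilinear form $E$. Since $|w|\lesssim\rho\lesssim t|h(z)|^{1/2}$, this term is $O(t^2c_2(z)^{1/2})$. So $L<0$ gives
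$$|y|^2+c_2(z)\lesssim t^2c_2(z)^{1/2}+t^2|y|+t^4.$$
Therefore $y=O(t^2)$ and $c_2(z)=O(t^4)$. With $\eta=|h(z_\nu)|^{1/2}$, we may pass to the limits
$$\zeta=\lim\frac{\eta z'}{t^2},\qquad\omega=\lim\frac{w}{t\eta},\qquad v=\lim\frac{y}{t^2}.$$
The limit of $L(x_\nu)/t_\nu^4$ is
$$q_2(\zeta)+E(\zeta,u,\omega)+\tfrac12|h(u)|\nabla^2T_L(u)(\omega,\omega)+P(v)+\nabla T_L(u)v+U_L(u)<0.\tag{7}$$
Also
$$f_1(x_\nu)=t^2\eta^2\big(Q_1(\omega)-q_1(u)+o(1)\big),\qquad t^4=o(t^2\eta^2).$$
Thus $Q_1(\omega)\le q_1(u)$. If $a>0$, equality holds, because $L<af_1<0$. Finally, $h(u)\le0$, and $h(\zeta)\le0$ in case (II).

Perturb $(u,\zeta,\omega)$ slightly within their subspaces, keeping (7), so that:

- $q_1(u)>0$;
- $h(u)<0$ in case (I), and $h(\zeta)<0$ in case (II);
- $Q_1(\omega)=q_1(u)$ if $a>0$, and $Q_1(\omega)<q_1(u)$ if $a=0$.

Put $z^0=u$ and $y=v$. Put $z'=|h(u)|^{-1/2}\zeta$ in case (I) and $z'=|h(\zeta)|^{-1/3}\zeta$ in case (II), so that $|\hat h|^{1/2}z'=\zeta$. Put $w=|\hat h|^{1/2}\omega$.

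At this point $\Phi=|\hat h|(Q_1(\omega)-q_1(u))$, so the point is admissible. The part of $L$ of weight 4 equals the left side of (7) there. This contradicts Lemma 3.2(i). □

## 4 Descent that needs many directions

Fix $N\ge2$. Each example below has coordinates $x_0,\dots,x_N$ among its variables, and we put $u_i=x_i/x_0$. Asymptotic statements refer to an arbitrary sequence tending to $0$ along which $f<0$. Let
$$\Sigma=\sum_{i=2}^N(u_i^2-u_{i-1})^2,\qquad H=x_0^4\,\Sigma=\sum_{i=2}^N(x_i^2-x_0x_{i-1})^2.$$
Induction on $i$ shows that
$$0\ne u_1\to0\ \text{ and }\ \Sigma\le u_1^2/4\quad\Longrightarrow\quad|u_i|\asymp|u_1|^{2^{1-i}}\quad(1\le i\le N).\tag{8}$$

**Example 4.1** ($p=1$, $m=6$, $n=N+1$) Let
$$f=9H+9(x_0x_1-x_0^3)^2-x_0^6.$$
If $f<0$, then $x_0\ne0$, $|u_1-x_0|<|x_0|/3$ and $\Sigma<x_0^2/9<u_1^2/4$. By (8),
$$|x_i|\asymp|x_0|^{1+2^{1-i}}\quad(1\le i\le N).$$
The choice $x_0=t$, $u_i=t^{2^{1-i}}$ gives $f=-t^6$ and $|x|\asymp t$. So $(S_6)$ fails.

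**Example 4.2** ($p=2$, $m=5$, $n=N+1$) Let
$$f_1=x_0^4-x_0x_1^2,\qquad f_2=4H+x_0^2x_1^2-2x_0^5.$$
The inequality $f_1<0$ means that $t:=x_0>0$ and $u_1^2>t$. Since $f_2=t^4(4\Sigma+u_1^2-2t)$, the inequality $f_2<0$ then gives $u_1^2<2t$ and $\Sigma<u_1^2/4$. By (8),
$$|x_i|\asymp t^{1+2^{-i}}\quad(1\le i\le N).\tag{9}$$
The choice $u_1=\sqrt{3t/2}$, $u_i=\sqrt{u_{i-1}}$ gives $f=(-t^4/2,-t^5/2)$. So $(S_5)$ fails.

**Example 4.3** ($p=3$, $m=4$, $n=N^2+N+2$) Add a scalar variable $y$ and an $N\times N$ matrix variable $Z$, with the Frobenius norm. Write $\bar x=(x_1,\dots,x_N)$. Keep $f_1$ from Example 4.2 and let
$$f_2=|\bar x|^2-x_0y,$$
$$f_3=8\big(x_0|Z|^2-2\bar x^\top Z\bar x+y|\bar x|^2\big)+8x_0\sum_{i=2}^N(Z_{ii}-x_{i-1})^2+x_0x_1^2-2x_0^4.$$
Again $f_1<0$ gives $t=x_0>0$ and $u_1^2>t$. Put $\bar u=\bar x/t$, $V=Z/t$ and $\eta=y/t-|\bar u|^2$. Then $f_2=-t^2\eta$ and
$$f_3=t^3\Big(8|V-\bar u\bar u^\top|^2+8\eta|\bar u|^2+8\sum_{i=2}^N(V_{ii}-u_{i-1})^2+u_1^2-2t\Big).$$
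If $f<0$, it follows that $u_1^2<2t$ and
$$\Sigma\le2|V-\bar u\bar u^\top|^2+2\sum_{i=2}^N(V_{ii}-u_{i-1})^2<t/4.$$
So (9) holds. Choose $\bar u$ as in Example 4.2, $V=\bar u\bar u^\top$ and $\eta=t$. Then $f=(-t^4/2,\,-t^3,\,-t^4/2+o(t^4))$, so $(S_4)$ fails.

At order three the required degeneracy must come from quadratic forms. The next example uses three of them to enforce equality in the Cauchy–Schwarz inequality.

**Example 4.4** ($p=4$, $m=3$, $n=N+3$) Add a variable $\xi\in\mathbb R^2$. Let $G$ be the Gram matrix of the vectors $w=(x_0,\dots,x_{N-1})$ and $z=(x_1,\dots,x_N)$. Write
$$X=\xi\xi^\top-G=\begin{pmatrix}\tau+\delta_1&\delta_2\\ \delta_2&\tau-\delta_1\end{pmatrix}.$$
Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero. Define the quadratic forms $M_j=4\langle e_j,\delta\rangle-\tau$.

The eigenvalues of $X$ are $\tau\pm|\delta|$. Since $X$ is nonpositive on $\xi^\perp$, we have $\tau\le|\delta|$. Hence, in the operator norm,
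$$\max_jM_j\ge2|\delta|-\tau\ge\|X\|/2.$$
Let
$$f_j=8M_j+x_N^2-2x_0^3\quad(j=1,2,3),\qquad f_4=x_0^3-x_N^2.$$

If $f<0$, then $t:=x_0>0$, $t^3<x_N^2<2t^3$ and $\|X\|<t^3/4$. For a unit vector $(a,b)\perp\xi$ we obtain $|aw+bz|<t^{3/2}/2$. In particular,
$$|ax_i+bx_{i+1}|<t^{3/2}/2\quad(0\le i<N).$$
If $|a|$ stayed bounded below along a subsequence, backward induction would give $x_0=O(t^{3/2})$, which is false. So $r=-a/b\to0$, and forward induction gives
$$|x_i-r^it|\le(\tfrac12+o(1))t^{3/2}.$$
Taking $i=N$ shows that $|r|\asymp t^{1/(2N)}$. Therefore
$$|x_i|\asymp t^{1+i/(2N)}\quad(0\le i\le N).$$

Conversely, take $x_i=r^it$ with $r^{2N}=3t/2$, and $\xi=|w|(1,r)$. Then $X=0$ and $f=-\frac12t^3\mathbf 1$. So $(S_3)$ fails.

**Proposition 4.1** *In each of Examples 4.1–4.4, the point $0$ is a local weak efficient solution of the restriction of $f$ to every linear subspace of dimension at most $N$. Moreover, $(C_k)$ holds for all $k$ less than $2^{N-1}$, $2^N$, $2^N$ and $2N$, respectively.*

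*Proof* Suppose that a subspace contains a sequence tending to $0$ with $f<0$. Along it, $|x_i|\asymp|x_0|^{\alpha_i}$ for $0\le i\le N$, with distinct exponents $\alpha_i$. So no nontrivial linear combination of $x_0,\dots,x_N$ vanishes on the subspace. Its dimension is therefore at least $N+1$.

If $(C_k)$ fails, Lemma 2.1(ii) gives a polynomial curve of degree at most $k$ along which $f<0$. Let $\mu\le k$ be the order of vanishing of $x_0$ on this curve. All the numbers $\mu\alpha_i$ are integers. Hence $\mu$ is a positive multiple of $2^{N-1}$, $2^N$, $2^N$ or $2N$, respectively. □

## 5 Applications to optimality conditions

Throughout this section $f:\mathbb R^n\to\mathbb R^p$ is smooth, $f(0)=0$ and $C=\mathbb R^p_+$.

**Theorem 5.1** *The number $\kappa(n,p,m)$ is bounded in $n$ if and only if $m\le2$ or $m+p\le6$. More precisely, there is an absolute constant $c_0$ such that the following hold.*

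(i) *If $m\le2$ or $m+p\le6$, then $\kappa(n,p,m)\le36$ for all $n$.*

(ii) *If $p\ge4$ and $n\ge9$, then $2(n-3)\le\kappa(n,p,3)\le(n+p)^{c_0p}$.*

(iii) *If $m\ge4$, $m+p\ge7$ and $n\ge9$, then $2^{\sqrt n-2}\le\kappa(n,p,m)\le m^{c_0n}$. If moreover $m\ge5$, then $\kappa(n,p,m)\ge2^{n-2}$.*

*Proof* Part (i) follows from Lemma 2.1 and Propositions 3.1–3.3. The largest value of $m\mu$ that occurs is $4\cdot9$.

The lower bounds follow from Proposition 4.1 and the monotonicity of $\kappa$. In Example 4.3 take $N=\lfloor\sqrt n\rfloor-1$.

For the upper bound in (iii), take a descent sequence of order $m$, with constant $c$ and direction $u$. Let $\hat f$ be the Taylor polynomial of degree $m$. The sequence eventually lies in the semialgebraic set
$$\{x\mid\langle u,x\rangle>|x|/2,\ \ \hat f(x)<-\tfrac c2\langle u,x\rangle^m\mathbf 1\}.$$
Parametrize the path given by (F3) by a Puiseux series. This gives a descent curve of order $m$ whose multiplicity is at most the degree of the Zariski closure, hence $m^{O(n)}$. Apply Lemma 2.1(iii).

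For the upper bound in (ii), take a descent sequence of order 3. Choose $0<\delta\le1/2$ such that $T(u')\le T(u)+\frac c4\mathbf 1$ whenever $|u'-u|\le\delta$. Consider the following $p+1$ quadratic inequalities in $u'$:
$$\ell(u')+tQ(u')+t^2\big(T(u)+\tfrac c2\mathbf 1\big)\le0,\qquad|u'-u|^2\le\delta^2.$$
They are solvable for $t=t_\nu$ with $\nu$ large. By semialgebraicity they are solvable for all small $t>0$, and hence in the real closure of $\mathbb R(t)$.

Introduce squared slack variables and apply (F4). We obtain a solution in an extension of $\mathbb R(t)$ of degree $(n+p)^{O(p)}$. It is therefore a bounded convergent Puiseux series $u'(t)$ in $t^{1/\mu}$, with $\mu\le(n+p)^{O(p)}$. Since
$$f(tu'(t))\le-\tfrac c4t^3\mathbf 1+O(t^4),$$
the substitution $t=s^\mu$ gives a descent curve of order 3 and multiplicity $\mu$. Apply Lemma 2.1(iii) again. □

The obstruction does not depend on the particular form of $(C_k)$. It affects every necessary condition that examines $f$ only on the span of a bounded number of directions.

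**Theorem 5.2** (i) *If $m\le2$ or $m+p\le6$, then $f$ satisfies $(S_m)$ if and only if its restriction to every subspace of dimension at most 36 does.*

(ii) *For every other pair $(p,m)$ and every $N$, there are $n$ and a polynomial map $f:\mathbb R^n\to\mathbb R^p$ of degree at most six that violates $(S_m)$, although $0$ is a local weak efficient solution on every subspace of dimension at most $N$.*

*Proof* In (i), a failure of $(S_m)$ gives a polynomial descent curve of order $m$ and degree at most 36, by Section 3 and Lemma 2.1(iii). This curve lies in the span of its coefficients. The converse is immediate. Part (ii) follows from Proposition 4.1, after repeating components if necessary. □

Below the threshold, curves of bounded degree also give a necessary and sufficient condition for strict efficiency. It needs no convexity, stability or regularity assumption on the smooth map $f$.

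**Theorem 5.3** *Let $m\le2$ or $m+p\le6$. Then $0$ is a local strict efficient solution of order $m$ if and only if there is $\alpha>0$ such that*
$$\liminf_{s\to0^+}\frac{\max_if_i(\gamma(s))}{|\gamma(s)|^m}\ge\alpha$$
*for every nonzero polynomial curve $\gamma$ of degree at most 36 with $\gamma(0)=0$.*

*Proof* Necessity is clear. Suppose that the condition holds but $0$ is not strict of order $m$. Then there are $x_\nu\to0$ with $x_\nu/|x_\nu|\to u$ and $\max_if_i(x_\nu)\le o(|x_\nu|^m)$.

The smooth map $f-\frac\alpha2\langle u,\cdot\rangle^m\mathbf 1$ violates $(S_m)$. By Theorem 5.1(i), it violates $(C_{36})$. Lemma 2.1(ii) gives a nonzero polynomial curve of degree at most 36 along which $\max_if_i<\frac\alpha2|\gamma|^m$. This is a contradiction. □

**Remark 5.1** (i) For a smooth problem with inequality constraints, let $f$ consist of the objective increments and the active constraints. Then $(S_m)$ and $(C_k)$ are primal Fritz John conditions, and Theorems 5.1 and 5.2 apply with $p$ equal to the total number of these functions.

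(ii) In finite dimensions, Studniarski-type derivatives are known to characterize strict minimality of every order; see [15, 18]. Theorem 5.2(ii) shows that their independence of lower-order directions, emphasized in [3], is a real advantage. It is already so at order three, for four cubic polynomials.

(iii) The counterexamples are in particular set-valued problems. The positive results are proved only for smooth single-valued maps and the componentwise order. We have not optimized the constant 36. The exact growth of $\kappa$ for $m=3$ and $m=4$, within the bounds of Theorem 5.1, remains open.
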